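# SpectraCom: Dimension-Free All-Reduce Compression for Accelerated Non-Convex Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression is useful at scale only if messages can be summed by all-reduce and the number of iterations does not grow at large batch sizes. Existing non-convex guarantees either give up the accelerated rate or keep a communication cost proportional to the model dimension. We show that neither loss is necessary. The proposed method, SpectraCom, combines a shared Gaussian sketch with a bank of low-pass filters on local memory. For non-convex objectives with Lipschitz gradient and Hessian, it finds an $\varepsilon$-stationary point in $\tilde O(\varepsilon^{-7/4})$ rounds, the optimal worst-case rate of uncompressed first-order methods. Each round all-reduces at most $\tilde O(\sup_\theta \operatorname{tr}|\nabla^2f(\theta)|^{1/2}/\sqrt L)$ numbers, where $L$ is the smoothness constant. Neither bound involves the dimension, the number of workers, or any similarity between workers, and the Hessian eigenvectors may change from point to point. With stochastic derivatives, communication is unchanged and the sampling cost has linear speedup. For linear protocols, the total communication is optimal up to logarithms on the problem class we study.

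## 1 Introduction

Data-parallel training adds workers by enlarging the batch. As the batch grows, sampling noise stops limiting progress, and training time is set by the number of synchronizations and the size of each one. Chen et al. [1] identified two obstacles to compression in this regime.

(a) **Gradient build-up:** messages that workers compress separately cannot be summed in compressed form, so traffic grows with the number of workers $n$.

(b) **Large batch size:** the long steps that a large batch permits also amplify compression error.

Their method, ScaleCom, answers (a) with a compressor that commutes with averaging, and (b) with a low-pass filter on local memory. Their experiments suggest that such compression can be nearly free. Their theorem assumes overlap between local and global top-$k$ indices, and it places the cost of compression in an $O(1/T)$ remainder. That remainder dominates when the batch is large.

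This leaves a basic question. *Can a commutative compressor keep the best uncompressed iteration count on non-convex problems, with a message size independent of both $n$ and the model dimension $p$?* We prove that it can whenever the Hessian eigenvalues decay.

**Table 1: Cost of reaching $\|\nabla f\|\le\varepsilon$ with exact derivatives.** Here $r_a=\sup_\theta\operatorname{tr}|\nabla^2f(\theta)|^a$. Smoothness constants, the initial gap and logarithms are omitted.

| Method | Rounds | Total numbers per worker |
|---|---|---|
| Uncompressed, accelerated [11–13] | $\varepsilon^{-7/4}$ | $p\,\varepsilon^{-7/4}$ |
| ARC-Top-$K$ [5], $k$ entries kept | $(p/k)\varepsilon^{-2}$ | $p\,\varepsilon^{-2}$ |
| CORE [7] | not accelerated | $r_1\varepsilon^{-2}+p^{3/4}\varepsilon^{-3/2}$ |
| Zeroth-order cubic method [8] | (counts scalar queries) | $r_{1/2}\varepsilon^{-7/4}+p\,\varepsilon^{-3/2}$ |
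| **SpectraCom** | $\varepsilon^{-7/4}$ | $\min\{r_{1/2}\varepsilon^{-7/4},\ r_1\varepsilon^{-2}\}$ |

### 1.1 Challenges and Related Works

**Error feedback and all-reduce:** Shared masks [1, 5], sketches [3] and low-rank factors [4] all avoid build-up. They are usually combined with error feedback [2] and analyzed through a contraction property. If contraction is all that is known, the number of rounds must grow with the compression ratio [6]. An overall saving therefore has to use structure in the objective.

**Compression adapted to curvature:** The closest works are those of Yue et al. [7, 8]. They use $r_a$ as an effective dimension and give $r_{1/2}$ bounds for strongly convex quadratics. The compressor used below is the one in [7]. Their non-convex bounds retain a power of $p$. In [8] that term dominates once $p\gg r_{1/2}\varepsilon^{-1/4}$, which is the case of interest for large models. Other analyses of linear sketches [9, 10] use a fixed smoothness matrix. We assume no such matrix.

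**Accelerated non-convex optimization:** With a Lipschitz Hessian, $\tilde O(\varepsilon^{-7/4})$ gradients or Hessian-vector products suffice [11–13]. Without spectral assumptions this is optimal for randomized first-order methods [14]. The proofs keep each phase inside a small ball where a quadratic model is accurate. A step decoded from $s\ll p$ Gaussian measurements is about $\sqrt{p/s}$ times too long, so it leaves that ball. This is the main difficulty addressed here.

### 1.2 Contributions

1. We show that a bank of low-pass filters solves regularized Newton systems at the accelerated rate through short messages. The solution is accurate in Euclidean norm but remains split across the workers (Lemma 1).
2. We show that such a step can be applied through a short sketch, although the result lands far outside the region where Taylor expansion is valid (Lemma 2).
3. We obtain the accelerated non-convex rate with dimension-free communication, arbitrary data heterogeneity and linear speedup (Theorem 1). We also give a matching lower bound on total traffic (Theorem 2).

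## 2 Gradient Sketching in All-Reduce

The problem is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\theta\in\mathbb R^p$. A vector is *shared* if every worker knows it. It is *distributed* if it equals $u=\frac1n\sum_iu_i$ and worker $i$ holds $u_i$. Gradients are distributed, as are products of the Hessian with shared vectors. Linear combinations of distributed vectors need no communication.

**Commutative Compressor:** From common randomness, the workers draw a fresh $S\in\mathbb R^{s\times p}$ with independent $N(0,1)$ entries. They set

$$\mathcal C_s(u)=\frac1sS^\top Su=\frac1sS^\top\Big(\frac1n\sum_iSu_i\Big).\tag{1}$$

This makes $\mathcal C_s(u)$ shared at the cost of all-reducing $s$ numbers. A *round* is one all-reduce of at most $k$ numbers, and longer messages take several rounds.

With $s=O(\log(1/\kappa))$, the value $[\![u]\!]=\|Su\|/\sqrt s$ lies in $[0.99\|u\|,1.01\|u\|]$ with probability at least $1-\kappa$. We call it a *norm estimate*.

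**Low-Pass Filtering at All Time Scales:** Let $H=\nabla^2f(\theta)$ with $\|H\|\le L$, and suppose we want $(H+\lambda I)^{-1}b$. Acceleration needs a memory of about $\sqrt{L/\lambda}$ steps. A single filter of that length lets sketch noise oscillate for equally long in high-curvature directions. We therefore use one filter per octave, so that each direction is damped on its own time scale. Without compression, this is the aggregated momentum of Lucas et al. [18].

Put $\Lambda=L+\lambda$, let $J$ be the least positive integer with $4^J\ge4J\Lambda/\lambda$, and set

$$\beta_\ell=2^{-\ell}\quad(1\le\ell\le J),\qquad\tau=2^J,\qquad\alpha=\frac1{4J\Lambda}.\tag{2}$$

> **Algorithm 1: Filter-bank solver** (shared $\theta,\lambda$; distributed $b$)
>
> Initialize the shared vector $z$ and the local vectors $w_i,m_{i,\ell}$ to zero. For $t=0,\dots,T-1$, on all workers in parallel:
>
> 1. Compute $g_i=\hat H_{i,t}z+\lambda w_i-\min\{1,t/\tau\}\,b_i$, where $\hat H_{i,t}$ averages $B$ fresh Hessian samples of $f_i$ at $\theta$.
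> 2. Filter: $m_{i,\ell}\leftarrow(1-\beta_\ell)m_{i,\ell}+\beta_\ell g_i$ for every $\ell$.
> 3. Set $u_i=-\alpha\sum_\ell m_{i,\ell}/\beta_\ell$ and $w_i\leftarrow w_i+u_i$.
> 4. All-reduce: $z\leftarrow z+\mathcal C_k(u)$.
>
> Return the distributed vector $w$.

*Remark 1.* The sequence $w$ plays the role of the virtual sequence in error-feedback proofs [1, 2], but here it is the output. Its shared copy $z$ may be very far from it.

## 3 Spectrum-Adapted Gradient Compression (SpectraCom)

Fix a target $\varepsilon\le L^2/\rho$ and put $\delta=\sqrt{\rho\varepsilon}\le L$. We use three assumptions.

**A.1** The function $f$ is twice differentiable, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz in operator norm. The initial point satisfies $f(\theta^0)-\inf f\le\Delta$.

**A.2** Worker $i$ can draw unbiased samples of $\nabla f_i(\theta)$ with variance at most $\sigma^2$. It can draw unbiased samples of $\nabla^2f_i(\theta)$ with variance at most $\varsigma^2$ in Frobenius norm. All samples are independent. A Hessian sample is accessed only through its product with one vector.

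**A.3** For some $\nu\ge\sqrt L$, the eigenvalues $\mu_j$ of $\nabla^2f(\theta)$ satisfy, at every $\theta$,

$$\sum_j\frac{|\mu_j|}{\sqrt{|\mu_j|+\delta}}\le\nu.\tag{3}$$

The sum in (3) is at most $\min\{r_{1/2},r_1/\sqrt\delta\}$. If $L=\sup\|\nabla^2f\|$, the convention $\nu\ge\sqrt L$ costs at most a factor $\sqrt2$.

We write $D=2\nu/\sqrt\delta\ge2$. The letter $C$ denotes universal constants. The notation $\tilde O$ hides powers of logarithms of $L/\delta$, $D$, $\Delta\delta/\varepsilon^2$, and the accuracy and confidence parameters of subroutines. It hides no dependence on $p$ or $n$.

**Accuracy of the Filter Bank:**

**Lemma 1.** *Let $\lambda\ge\delta$, $H\succeq-\frac\lambda2I$, $A=H+\lambda I$ and $0<\eta\le\frac12$. There are parameters*

$$T=\tilde O\big(\sqrt{L/\delta}\big),\qquad k=\tilde O\big(\nu/\sqrt L\big),\qquad B=\tilde O\Big(1+\frac{\varsigma^2}{nL^{1/2}\delta^{3/2}}\Big)$$

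*for which the average of $\lceil\eta^{-2}\rceil$ independent runs of Algorithm 1 equals $\mathcal Rb$, where the random matrix $\mathcal R$ does not depend on $b$ and*

$$\mathbb E\mathcal R=\varphi(H)A^{-1}\ \text{ with }\ \max_j|\varphi(\mu_j)-1|\le\eta,\qquad\mathbb E\|\mathcal Rb-\mathbb E\mathcal Rb\|^2\le\eta^2\|A^{-1}b\|^2 .$$

Appendix C constructs three subroutines. Each has a distributed output and fails with probability at most $\kappa$. The last two require $\lambda\ge\delta$ and $H\succeq-\frac\lambda2I$.

- **Grad** returns $\hat g$ with $\|\hat g-\nabla f(\theta)\|\le10^{-8}\varepsilon$.
- **Solve**$(\lambda,b,\eta)$ returns a vector within $\eta\|A^{-1}b\|$ of $A^{-1}b$.
- **Curv**$(\lambda,\eta)$, for $\eta\le0.01$, either correctly reports that $H\succeq-\frac\lambda4I$, or returns $\tilde q$ within $\eta\|q\|$ of some $q\ne0$ with $q^\top Hq\le-\frac\lambda8\|q\|^2$.

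Let $c_0=10^{-5}$ and let $\eta\le0.01$ be a small universal constant. Let $s=\lceil CD\rceil$ and $s'=\lceil C\nu L^{3/2}/\delta^2\rceil$, with $C$ large.

> **Algorithm 2: SpectraCom** (start at $\theta=\theta^0$)
>
> 1. Compute $\hat g$ by Grad. Set $\lambda=\max\{2L,\sqrt{\rho[\![\hat g]\!]/(2c_0)}\}$.
> 2. Set $r=c_0\lambda/\rho$ and $\tilde h=\mathrm{Solve}(\lambda,-\hat g,\eta)$. If $[\![\tilde h]\!]\ge r$, set $\tilde x=\tilde h$ and go to 5.
> 3. If $\mathrm{Curv}(\lambda,\eta)$ returns $\tilde q$, set $\tilde x=\tilde h+20r\,\tilde q/[\![\tilde q]\!]$ and go to 5.
> 4. If $\lambda\ge2\delta$, halve $\lambda$ and go to 2. Otherwise set $\tilde h=\mathrm{Solve}(\lambda,-\hat g,\delta/(100L))$, **output** $\theta+\mathcal C_{s'}(\tilde h)$ and stop.
> 5. Move: $\theta\leftarrow\theta+\mathcal C_s(\tilde x)$. Go to 1.

The alternation between regularized Newton steps and negative curvature follows [11, 12, 17].

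**Descent without Contraction:** The compressor (1) has $\mathbb E\|\mathcal C_s(u)-u\|^2=(p+1)\|u\|^2/s$. It is far from contractive, and a move can increase $f$ substantially. We measure progress instead by the envelope

$$\Phi(\theta)=\inf_y\Big\{f(y)+\frac{2\rho}{c_0}\|y-\theta\|^3\Big\},\qquad\inf f\le\Phi\le f.\tag{4}$$

The algorithm never evaluates $\Phi$.

**Lemma 2.** *For all $\theta,x,\tilde x\in\mathbb R^p$ and every $s\ge1$,*

$$\mathbb E\,\Phi\big(\theta+\mathcal C_s(\tilde x)\big)\le f(\theta+x)+\frac{\delta D}{2s}\|\tilde x\|^2+C\rho\Big(\|\tilde x-x\|^3+(D/s)^{3/2}\|\tilde x\|^3\Big).$$

The decoded point is far from its target $\theta+x$, but it is close to another point whose expected loss is almost as low. The proof constructs that point as a martingale. It follows the sketch noise in directions that are currently flat and ignores the noise in directions that are currently curved.

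**Convergence Analysis:**

**Theorem 1.** *Assume A.1–A.3 and put $N=\Delta\rho^{1/2}\varepsilon^{-3/2}+L^2/(\rho\varepsilon)$. With probability at least $2/3$, SpectraCom outputs a shared point with $\|\nabla f\|\le\varepsilon$ after*

$$\tilde O\big(N\sqrt{L/\delta}\big)=\tilde O\bigg(\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+\Big(\frac{L^2}{\rho\varepsilon}\Big)^{5/4}\bigg)\tag{5}$$

*rounds of $k=\tilde O(\nu/\sqrt L)$ numbers each. The number of samples drawn by each worker is*

$$\tilde O\bigg(N\Big(\sqrt{L/\delta}+\frac{\sigma^2}{n\varepsilon^2}+\frac{\varsigma^2}{n\rho\varepsilon}\Big)\bigg).\tag{6}$$

*Remark 2.* Both noise terms in (6) have linear speedup. The leading one, $\Delta\rho^{1/2}\sigma^2/(n\varepsilon^{7/2})$, matches uncompressed stochastic cubic regularization [15]. We do not reach the $\varepsilon^{-3}$ sample bound that uncompressed variance reduction attains [16].

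*Remark 3.* If the last sketch is replaced by one dense all-reduce, the output also satisfies $\nabla^2f\succeq-\sqrt{\rho\varepsilon}\,I$.

## 4 End-to-end Communication Cost

For $\varepsilon\le\Delta^2\rho^3/L^4$, the first term of (5) dominates. Each worker then all-reduces

$$\tilde O\big(\nu\Delta\rho^{1/4}\varepsilon^{-7/4}\big)\tag{7}$$

numbers in total.

**Power-law spectra:** Suppose that at every point the $j$th largest eigenvalue in magnitude is at most $Lj^{-a}$, for a fixed $a>1$. If $a<2$, then (3) gives $k=\tilde O((L/\delta)^{1/a-1/2})$. If $a\ge2$, then **polylogarithmically many numbers per round retain the accelerated rate, for a model of any size.**

**Optimality:** Call a protocol *linear* if every all-reduced number is a linear functional of the averaged oracle answers. We require the functionals, the queries and the output to depend only on common randomness and earlier all-reduced numbers. SpectraCom is linear.

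**Theorem 2.** *Let $\Delta\ge80\varepsilon^2/\delta$. Suppose a linear protocol finds an $\varepsilon$-stationary point with probability at least $2/3$ on all instances of A.1–A.3, in every dimension. Then its worst-case total traffic exceeds $\nu\Delta\rho^{1/4}\varepsilon^{-7/4}/320$, even when $\sigma=\varsigma=0$.*

The hard instance is a standard quadratic with a hidden minimizer; see [23] for a related bound with function values. It shows that (7) is minimax optimal for the class defined by (3). It does not show optimality for each individual spectrum, and it does not cover indices chosen privately by a leader.

**Other costs:** A worker stores $O(J)$ vectors inside Algorithm 1 and spends $O(pk)$ operations per round on sketching. Traffic is counted in real numbers rather than bits.

## 5 Conclusion

Commutative compression and low-pass filtering are enough to keep the accelerated non-convex rate, provided that the filters cover all time scales. The message size is then set by the Hessian spectrum alone. The theorem concerns a new algorithm, and it does not establish the same guarantee for ScaleCom's top-$k$ rule. Whether coordinate masks can replace Gaussian sketches under the pointwise condition (3) remains open.

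## Broader Impact

This work is theoretical and reports no experiments. Its constants and logarithmic factors are not optimized. The assumptions are global, and the weights can travel far in flat directions, so effects on numerical range and test accuracy would need to be studied before deployment.

---

## Appendix A: Preliminaries

**Spectral sums.** Separating the cases $|\mu|\le\delta$ and $|\mu|>\delta$ gives $\min\{|\mu|,\delta\}\le\sqrt{2\delta}\,|\mu|/\sqrt{|\mu|+\delta}$. Also $|\mu_j|+\delta\le2L$. So at every point,

$$\sum_j\min\{|\mu_j|,\delta\}\le\delta D,\qquad\operatorname{tr}|\nabla^2f|\le\nu\sqrt{2L},\qquad\|\nabla^2f\|_F^2\le L\nu\sqrt{2L}.\tag{A1}$$

**Law of the sketch.** Let $u\neq0$, $\hat u=u/\|u\|$ and $X=\|S\hat u\|^2\sim\chi^2_s$. The matrix $S(I-\hat u\hat u^\top)$ is independent of $S\hat u$. Hence, in distribution,

$$\mathcal C_s(u)=\frac Xsu+\sqrt v\,(I-\hat u\hat u^\top)\xi,\qquad v=\frac{X\|u\|^2}{s^2},$$

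where $\xi\sim N(0,I)$ is independent of $X$. Thus $\mathcal C_s(u)$ has mean $u$ and

$$\operatorname{Cov}\mathcal C_s(u)=\frac{\|u\|^2I+uu^\top}s\preceq\frac{2\|u\|^2}sI.\tag{A2}$$

Put $c=(X/s-1)\|u\|-\sqrt v\langle\xi,\hat u\rangle$. The moments of $\chi^2_s$ give

$$\mathcal C_s(u)=u+\sqrt v\,\xi+c\hat u,\qquad\mathbb Ev=\frac{\|u\|^2}s,\qquad\mathbb Ev^2+\mathbb Ec^4\le\frac{C\|u\|^4}{s^2}.\tag{A3}$$

**Linear filters.** For $G(\zeta)=\sum_tG_t\zeta^t$ analytic on the closed unit disc, write $\|G\|_\infty=\max_{|\zeta|=1}|G|$ and

$$\|G\|_2^2=\sum_t|G_t|^2=\frac1{2\pi}\int_{-\pi}^\pi|G(e^{i\omega})|^2\,d\omega .$$

Convolution with $(G_t)$ multiplies the sum of squares of a sequence by at most $\|G\|_\infty^2$. For a martingale difference sequence the cross terms vanish, so it multiplies the expected sum of squares by at most $\|G\|_2^2$.

## Appendix B: Proof of Lemma 1 on the Filter Bank

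We bound the frequency response first. We then close the noise loop by a mean-square small-gain argument, a standard device in control [19].

From (2) we have $J\ge2$, $\alpha\lambda\tau^2\ge1$ and $\tau^2\le16J\Lambda/\lambda$. The eigenvalues $a_j=\mu_j+\lambda$ of $A$ lie in $[\lambda/2,\Lambda]$. For $a$ in this interval, define

$$P_\beta(\zeta)=\frac{(1-\zeta)(1-(1-\beta)\zeta)}\zeta,\qquad F=\alpha\sum_{\ell=1}^J\frac1{P_{\beta_\ell}},\qquad G_a=\frac F{1+aF}.$$

**Lemma 3.** *The function $1+aF$ has no zero in $|\zeta|\le1+\frac1{4\tau}$. Moreover, on the unit circle,*

$$|G_a(\zeta)|\le\frac{56J}{a+\Lambda|1-\zeta|^2}.$$

*Proof.* For $\zeta=\varrho e^{i\omega}$,

$$\operatorname{Im}P_\beta=-\big(\varrho^{-1}-(1-\beta)\varrho\big)\sin\omega.$$

In the stated disc, $(1-\beta_\ell)\varrho^2<1$. At a non-real point, therefore, all terms of $F$ have nonzero imaginary parts of the same sign, and $1+aF\ne0$. On the real axis, $\zeta=1$ is a pole of $F$, and there are three other cases.

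- If $0\le\zeta<1$, then $F\ge0$.
- If $\zeta<0$, then $|P_{\beta_\ell}|\ge1$, so $|aF|\le\Lambda\alpha J=1/4$.
- If $1<\zeta\le1+\frac1{4\tau}$, then every $P_{\beta_\ell}$ is negative and $|P_{\beta_J}|\le1/(4\tau^2)$. Hence $aF\le-2\alpha\lambda\tau^2\le-2$.

This proves the first claim. In particular $G_a$ is analytic on the closed unit disc, with a removable singularity at $1$.

Now let $|\zeta|=1$, $x=|1-\zeta|>0$ and $y=x+1/\tau$. We have $|P_\beta|^2=x^2(\beta^2+(1-\beta)x^2)$. For $\beta\le\frac12$ this gives $x(\beta+x)/2\le|P_\beta|\le x(\beta+x)$. Therefore

$$|F|\le\frac{2\alpha J}{xy}\le\frac1{2\Lambda x^2}.\tag{A4}$$

Suppose $x\le1$. Then some $\beta=\beta_\ell$ lies in $[y/3,y]$, and $|\sin\omega|\ge\frac{\sqrt3}2x$. Keeping only that term of the imaginary part,

$$|\operatorname{Im}F|\ge\frac{\alpha\beta|\sin\omega|}{|P_\beta|^2}\ge\frac\alpha{14xy}\ge\frac{|F|}{28J}.$$

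We have both $|1+aF|\ge a|\operatorname{Im}F|$ and $|1+aF|=|F|\,|F^{-1}+a|\ge|\operatorname{Im}F|/|F|$. Thus $|G_a|\le28J\min\{1/a,|F|\}$.

If $x>1$, then (A4) gives $|aF|\le\frac12$, so the same bound on $|G_a|$ holds. Combining it with (A4) finishes the proof. ∎

Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$, integration gives

$$\|G_a\|_\infty\le\frac{CJ}a,\qquad\|G_a\|_2^2\le\frac{CJ^2}{a^{3/2}\Lambda^{1/2}},\qquad\|(1-\zeta)G_a\|_2^2\le\frac{CJ^2}{a^{1/2}\Lambda^{3/2}}.\tag{A5}$$

*Proof of Lemma 1.* Average Algorithm 1 over the workers, and let subscripts denote time. Given the sketches and the Hessian samples, the recursion is linear in $b$. Define

$$h=A^{-1}b,\qquad b_t=\min\{1,t/\tau\}b,\qquad e_t=\mathcal C_k(u_t)-u_t,$$

$$d_t=z_t-w_t=\sum_{t'<t}e_{t'},\qquad\psi_t=(\hat H_t-H)z_t .$$

Both $(e_t)$ and $(\psi_t)$ are martingale difference sequences, and

$$g_t=Aw_t-b_t+Hd_t+\psi_t.$$

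The generating function of $w$ is $-F$ times that of $g$. In the $j$th eigendirection of $H$, it follows that

$$w=G_{a_j}*(b_\bullet-\mu_jd-\psi).\tag{A6}$$

**Step 1: bias.** The mean of $w$ is the noiseless run. Under a constant input $b$, its error $y_0$ in one eigendirection and its rescaled memories $y_\ell=\alpha m_\ell/\beta_\ell$ evolve by

$$y_\ell'=(1-\beta_\ell)y_\ell+\alpha ay_0,\qquad y_0'=y_0-\sum_\ell y_\ell'.$$

The matrix $M_a$ of this map has size $J+1$ and entries in $[-1,1]$. Substituting an eigenvector shows that $1$ is not an eigenvalue. It also shows that any eigenvalue $1/\zeta$ of modulus greater than $1-1/\tau$ satisfies $1+aF(\zeta)=0$. By Lemma 3, the spectral radius is at most $(1+\frac1{4\tau})^{-1}$.

In the Schur form of $M_a$, the strictly triangular part has norm at most $J+1$. A product containing more than $J$ copies of it vanishes. Hence

$$\|M_a^t\|\le\big(1+2t(J+1)\big)^Je^{-t/(5\tau)}.$$

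The ramp $b_t$ is the average of $\tau$ step inputs, starting at times $1,\dots,\tau$. So $\mathbb Ew_T=\varphi(H)h$, with $|\varphi(\mu_j)-1|\le\max_{T-\tau\le t\le T}\|M_{a_j}^t\|$. This is at most $\eta$ for

$$T=\big\lceil C\tau(J^2+\log(1/\eta))\big\rceil=\tilde O\big(\sqrt{\Lambda/\lambda}\big).$$

**Step 2: variance.** Define

$$U=\sum_{t<T}\mathbb E\|u_t\|^2,\qquad V=\sum_{t<T}\mathbb E\|u_t-\mathbb Eu_t\|^2 .$$

Both are finite. Since $u_t=w_{t+1}-w_t$, we take differences in (A6) and treat its three inputs separately.

*The ramp.* Its increments in direction $j$ have squared sum $b_j^2/\tau$. The first bound in (A5) gives

$$\sum_t\|\mathbb Eu_t\|^2\le CJ^2\|h\|^2/\tau.\tag{A7}$$

*Sketch noise.* The increments of $d$ are the $e_t$. By (A2), their total variance in each fixed direction is at most $2U/k$. Their contribution to $V$ is thus at most a constant times

$$\frac Uk\sum_j\mu_j^2\|G_{a_j}\|_2^2\le\frac{CJ^2U}{k\sqrt\Lambda}\sum_j\frac{\mu_j^2}{a_j^{3/2}}\le\frac{CJ^2\nu}{k\sqrt L}\,U.$$

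Here we used $a_j\ge|\mu_j|$ and $a_j\ge(|\mu_j|+\delta)/3$. Both follow from $\mu_j\ge-\lambda/2$ and $\lambda\ge\delta$.

*Sampling noise.* Let $\Sigma=\mathbb E(\hat H_t-H)^\top(\hat H_t-H)$, so that $\operatorname{tr}\Sigma\le\varsigma^2/(nB)$. We have $\mathbb E\|w_t\|^2\le TU$ and $\mathbb Ed_td_t^\top\preceq(2U/k)I$. Therefore

$$\mathbb E\|\psi_t\|^2=\mathbb Ez_t^\top\Sigma z_t\le2\operatorname{tr}\Sigma\,(TU+2U/k)\le\frac{6TU\varsigma^2}{nB}.$$

This input reaches $u$ through $(1-\zeta)G_{a_j}$. Applying the last bound in (A5) and adding the two noise contributions,

$$V\le\chi U,\qquad\chi=CJ^2\Big(\frac\nu{k\sqrt L}+\frac{T^2\varsigma^2}{nB\lambda^{1/2}\Lambda^{3/2}}\Big).$$

If $\chi\le\frac12$, then $U=\sum_t\|\mathbb Eu_t\|^2+V$ and (A7) give $U\le CJ^2\|h\|^2/\tau$. By Cauchy–Schwarz,

$$\mathbb E\|w_T-\mathbb Ew_T\|^2\le TV\le CJ^2(T/\tau)\,\chi\,\|h\|^2.$$

Now $J^2T/\tau=\tilde O(1)$, $T^2=\tilde O(\Lambda/\lambda)$ and $\lambda^{3/2}\Lambda^{1/2}\ge\delta^{3/2}L^{1/2}$. With large enough logarithmic factors, the stated $k\ge\nu/\sqrt L$ and $B$ therefore ensure $\chi\le\frac12$ and a variance of at most $\|h\|^2$. Averaging $\lceil\eta^{-2}\rceil$ runs proves the lemma. ∎

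## Appendix C: The Subroutines

**Lemma 4.** *Grad, Solve and Curv can be implemented as specified in Section 3, at the following costs.*

- *Grad uses $\tilde O(1)$ rounds and $\tilde O(1+\sigma^2/(n\varepsilon^2))$ samples per worker.*
- *Solve and Curv use $\tilde O(\eta^{-2}\sqrt{L/\delta})$ rounds and $\tilde O\big(\eta^{-2}(\sqrt{L/\delta}+\varsigma^2/(n\delta^2))\big)$ samples per worker.*

*Proof.* **Grad and Solve.** We use the median device of Nemirovski and Yudin; see [20]. Suppose a distributed estimator has mean squared error at most $E^2$, and draw $O(\log(1/\kappa))$ copies. By Markov's and Hoeffding's inequalities, more than half are within $2E$ of the target, except with probability $\kappa/2$. Estimate all pairwise distances, with total failure probability $\kappa/2$.

Select the copy with the smallest estimated radius containing a majority of the copies. The true radius is then at most $4E\cdot1.01/0.99$, and that majority includes a good copy. So the selected copy has error at most $7E$.

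Applying this to minibatch gradients gives Grad. Applying it to Lemma 1 with accuracy $\eta/10$ gives Solve.

**Curv.** We use shifted inverse iteration [21], with a second-moment analysis in the style of [22]. Let $W=\lambda A^{-1}$.

One *trial* draws a shared $\xi\sim N(0,I)$ and a minibatch Hessian $\hat H$ with $\mathbb E\|\hat H-H\|_F^2\le\delta^2/1600$. It forms

$$y_0=\hat H\xi/\lambda,\qquad y_i=\lambda\mathcal R_iy_{i-1}\quad(1\le i\le m).$$

The $\mathcal R_i$ are independent copies from Lemma 1 with accuracy $\eta_0=1/(1000m)$. For each $i<m$, compute $\tilde q=\mathrm{Solve}(\lambda,\lambda y_i,\eta)$, and return it if $[\![\tilde q]\!]>1.2[\![y_i]\!]$. If $O(\log(1/\kappa))$ independent trials return nothing, report $H\succeq-\frac\lambda4I$.

Choose the confidence of the inner calls so that all solves and norm estimates are accurate, except with total probability $\kappa/2$. When they are accurate, a passed test implies that $q=Wy_i$ is nonzero with $\|q\|\ge\frac87\|y_i\|$. Then

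$$q^\top Hq=\lambda q^\top y_i-\lambda\|q\|^2\le-\frac\lambda8\|q\|^2,$$

as required. A failed test implies $\|Wy_i\|\le1.24\|y_i\|$. Let $\mathcal E$ be the event that this inequality holds for every $i<m$ in a trial. It remains to show that $\Pr(\mathcal E)\le3/4$ when the least eigenvalue $\mu$ of $H$ is below $-\lambda/4$.

Let $e_\star$ be a corresponding unit eigenvector. Then $We_\star=\|W\|e_\star$ and $\|W\|>4/3$. Write $y_m=\Pi\xi$, where the random matrix $\Pi$ is independent of $\xi$. By Lemma 1,

$$\mathbb E\|\lambda\mathcal R_iy\|^2\le(1+3\eta_0)\|Wy\|^2\quad\text{for every }y.\tag{A8}$$

Also $\mathbb E\|\hat He_\star\|^2\le1.01\mu^2$. Independence now gives

$$\|\mathbb E\Pi e_\star\|\ge(1-\eta_0)^m\|W\|^m\frac{|\mu|}\lambda\ge\frac{1.3^m}4,$$

$$\mathbb E\|\Pi e_\star\|^2\le1.01(1+3\eta_0)^m\|W\|^{2m}\frac{\mu^2}{\lambda^2}\le1.02\,\|\mathbb E\Pi e_\star\|^2.$$

By Chebyshev's inequality, $\|\Pi e_\star\|\ge1.3^m/8$ except with probability $0.08$. Given $\Pi$, the component of $\Pi\xi$ along $\Pi e_\star$ is Gaussian with standard deviation at least $\|\Pi e_\star\|$. Since $\Pr(|N(0,1)|<\frac12)<0.39$, we get $\Pr(\|y_m\|<1.3^m/16)\le0.47$.

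On the other hand, iterating (A8) gives $\mathbb E[\|y_m\|^2\mathbf 1_{\mathcal E}]\le1.25^{2m}\,\mathbb E\|y_0\|^2$. Hence

$$\Pr(\mathcal E)\le0.47+256\,(1.25/1.3)^{2m}\,\mathbb E\|y_0\|^2.$$

By (A1), $\mathbb E\|y_0\|^2\le1+L\nu\sqrt{2L}/\delta^2$. So $m=O(\log(DL/\delta))$ suffices. The costs follow from Lemma 1. ∎

## Appendix D: Proof of Lemma 2 on Descent without Contraction

*Proof.* The case $\tilde x=0$ follows from (4), so assume $\tilde x\ne0$. Define

$$\Gamma(y)=\delta^2\big(\delta^2I+(\nabla^2f(y))^2\big)^{-1}.$$

By A.1 this matrix field is bounded and Lipschitz. For a standard Brownian motion $\mathcal B$, the equation

$$dY_t=\Gamma(Y_t)\,d\mathcal B_t,\qquad Y_0=\theta+x$$

therefore has a unique strong solution, with finite moments of all orders. At every point, (A1) gives

$$\operatorname{tr}(\Gamma^2\nabla^2f)\le\sum_j\min\{|\mu_j|,\delta\}\le\delta D,\qquad\|I-\Gamma\|_F^2\le\sum_j\min\{|\mu_j|/\delta,1\}\le D.$$

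Since $\nabla f$ grows at most linearly, the stochastic integral in Itô's formula has mean zero. Thus

$$\mathbb Ef(Y_t)\le f(\theta+x)+\tfrac12\delta Dt.\tag{A9}$$

Let $Z_t=Y_0+\mathcal B_t-Y_t=\int_0^t(I-\Gamma(Y))\,d\mathcal B$. Itô's isometry gives $\mathbb E\|Z_t\|^2\le Dt$. The drift of $\|Z_t\|^4$ is at most $6\|Z_t\|^2\|I-\Gamma\|_F^2$, so

$$\mathbb E\|Z_t\|^4\le3D^2t^2.\tag{A10}$$

Apply (A3) to $u=\tilde x$, realizing $\sqrt v\,\xi$ as $\mathcal B_v$ with $\mathcal B$ independent of $v$. Then

$$\theta+\mathcal C_s(\tilde x)=Y_v+Z_v+(\tilde x-x)+c\hat u.$$

Taking $y=Y_v$ in (4) gives, for every outcome,

$$\Phi(\theta+\mathcal C_s(\tilde x))\le f(Y_v)+C\rho\big(\|Z_v\|^3+\|\tilde x-x\|^3+|c|^3\big).$$

Condition on $v$ and use (A9) and (A10). Then use the moment bounds in (A3), Hölder's inequality and $D\ge1$. This gives the claim. ∎

The output step needs a similar estimate for gradients.

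**Lemma 5.** *For all $\theta,u$ and $s\geq 1$,*

$$\mathbb E\|\nabla f(\theta+\mathcal C_s(u))-\nabla f(\theta+u)\|^2\le CL^{3/2}\nu\|u\|^2/s.$$

*Proof.* Let $K=\nu\sqrt{2L}$. For fixed $v$, let $f_v(y)=\mathbb Ef(y+\sqrt v\xi)$. By (A1) and the heat equation, $|f_v-f|\le vK/2$ everywhere.

The gradient of $f_v-f$ is $2L$-Lipschitz. A gradient step of size $1/(2L)$ therefore decreases this function by at least $\|\nabla f_v-\nabla f\|^2/(4L)$. The decrease cannot exceed $vK$, so $\|\nabla f_v-\nabla f\|^2\le4LKv$.

The Gaussian Poincaré inequality, applied to each coordinate, and (A1) give

$$\mathbb E\|\nabla f(y+\sqrt v\xi)-\nabla f_v(y)\|^2\le v\sup\|\nabla^2f\|_F^2\le LKv.$$

Hence $\mathbb E\|\nabla f(y+\sqrt v\xi)-\nabla f(y)\|^2\le5LKv$. Now use (A3). The remaining term $c\hat u$ changes the gradient by at most $L|c|$, and $L^2\le L^{3/2}\nu$. ∎

## Appendix E: Convergence Analysis of SpectraCom

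An *iteration* runs from line 1 of Algorithm 2 to a move or to the output. Call it *clean* if none of its subroutines or norm estimates fails. This event is determined before the sketch for the move or output is drawn. Write $h=h_\lambda=-(H+\lambda I)^{-1}\hat g$.

**Lemma 6.** *A clean iteration visits $O(1+\log(L/\delta))$ values of $\lambda$, all at least $\delta$. If it ends with a move, then*

$$\mathbb E\,\Phi(\theta+\mathcal C_s(\tilde x))\le\Phi(\theta)-0.2\,c_0^2\,\delta^3/\rho^2,$$

*where the expectation is over that last sketch.*

*Proof.* **Step 1: an invariant.** We claim that on each entry to line 2,

$$H\succeq-\tfrac\lambda2I,\qquad\|h_\lambda\|\le7r.$$

Initially $\lambda\ge2L$ and $[\![\hat g]\!]\le2\lambda r$, so $\|h\|\le2\|\hat g\|/\lambda\le4.05r$.

If the test in line 2 fails, then $\|h_\lambda\|\le1.03r$. If $\lambda$ is then halved, Curv has certified $H\succeq-\frac\lambda4I$. This gives $(\mu_j+\lambda)/(\mu_j+\lambda/2)\le3$, so $\|h_{\lambda/2}\|\le3.09r\le7(r/2)$. The claim follows, and the preconditions of the subroutines hold throughout.

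If the initial $\lambda$ exceeds $2L$, then $[\![\hat g]\!]=2\lambda r$ and $\|h\|\ge\|\hat g\|/(1.5\lambda)\ge1.3r$. In that case the first test passes. Otherwise $\lambda$ starts at $2L$ and is halved only when it is at least $2\delta$. This proves the first assertion.

**Step 2: an ideal step.** Define

$$Q(y)=\langle\hat g,y\rangle+\tfrac12y^\top Hy,\qquad Q^\star=\min_y\big\{Q(y)+\tfrac\lambda2\|y\|^2\big\}=Q(h)+\tfrac\lambda2\|h\|^2.$$

For either kind of move we find $x$ with

$$\|x\|\le22r,\qquad\|\tilde x-x\|\le22\eta r,\qquad Q(x)\le Q^\star-0.48\lambda r^2.\tag{A11}$$

If the move comes from line 2, take $x=h$. Then (A11) holds because $0.98r\le\|h\|\le7r$.

If it comes from line 3, take $x=h+20rq/[\![\tilde q]\!]$. The second summand has length $t\in[19.6r,20.5r]$, and $\|h\|\le1.03r$. Since $\nabla Q(h)=-\lambda h$,

$$Q(x)\le Q(h)+\lambda t\|h\|-\frac{\lambda t^2}{16}\le Q^\star-\lambda r^2 .$$

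So (A11) holds in this case too.

**Step 3: comparison with the envelope.** We have $\lambda r\ge c_0\varepsilon$ and $\rho r^3=c_0\lambda r^2$. By the guarantee of Grad and Taylor's theorem, for every $y$,

$$|f(\theta+y)-f(\theta)-Q(y)|\le10^{-3}\lambda r\|y\|+\tfrac\rho6\|y\|^3.\tag{A12}$$

At $y=x$ the right side is at most $0.04\lambda r^2$.

For a general $y$, write $\|y\|=tr$. Combine (A12) with $Q(y)\ge Q^\star-\frac\lambda2\|y\|^2$ and $2/c_0-1/6\ge1/c_0$. This gives

$$\Phi(\theta)\ge f(\theta)+Q^\star-\lambda r^2\sup_{t\ge0}\big(\tfrac12t^2+10^{-3}t-t^3\big)\ge f(\theta)+Q^\star-0.02\lambda r^2.$$

Together with (A11), we obtain $f(\theta+x)\le\Phi(\theta)-0.4\lambda r^2$.

**Step 4: transmission.** Apply Lemma 2 with $\|\tilde x\|\le23r$, $\delta\le\lambda$ and $s\ge D$:

$$\mathbb E\,\Phi(\theta+\mathcal C_s(\tilde x))\le\Phi(\theta)-\big(0.4-C(\eta^3+D/s)\big)\lambda r^2.$$

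Choose the constants $\eta$ and $s/D$ so that the bracket is at least $0.2$. Finally, $\lambda r^2=c_0^2\lambda^3/\rho^2\ge c_0^2\delta^3/\rho^2$. ∎

### E.1 Proof of Theorem 1

*Proof.* **Termination.** Let

$$N_0=\big\lceil50\Delta\rho^2/(c_0^2\delta^3)\big\rceil=O(1+\Delta\rho^{1/2}\varepsilon^{-3/2}).$$

Up to the first failure, each iteration makes $\tilde O(1)$ calls to subroutines and norm estimates. We can thus choose $\kappa$, with $\log(1/\kappa)=\tilde O(1)$, so that a failure occurs in the first $N_0$ iterations with probability at most $1/10$.

Let $I$ be the number of initial consecutive iterations that are clean and end with a move, capped at $N_0$. Stop the sequence of values of $\Phi$ after these moves. It starts at or below $f(\theta^0)$ and never falls below $\inf f$. Summing Lemma 6 gives

$$0.2\,c_0^2\,\delta^3\rho^{-2}\;\mathbb EI\le\Delta.$$

So $\Pr(I=N_0)\le1/10$. With probability at least $4/5$, the algorithm therefore reaches its output step in a clean iteration, within $N_0$ iterations.

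**Accuracy.** At that point $\lambda<2\delta$ and $\|h\|\le1.03r\le2.06c_0\varepsilon/\delta$. Since $\hat g+Hh=-\lambda h$,

$$\|\nabla f(\theta+\tilde h)\|\le\lambda\|h\|+10^{-8}\varepsilon+\tfrac\rho2\|h\|^2+L\|\tilde h-h\|\le\varepsilon/2.$$

Also $\|\tilde h\|\le\varepsilon/\delta$. By Lemma 5 and the choice of $s'$, the last sketch changes the gradient by at most $\varepsilon^2/40$ in mean square. The change exceeds $\varepsilon/2$ with probability at most $1/10$. The total success probability is at least $0.7$.

Remark 3 follows from $\nabla^2f(\theta+\tilde h)\succeq-(\lambda/4+\rho\|\tilde h\|)I\succeq-\delta I$.

**Cost.** By Lemmas 4 and 6, lines 1–3 use $\tilde O(\sqrt{L/\delta})$ rounds per iteration. A move uses $\lceil s/k\rceil=O(\sqrt{L/\delta})$ rounds. Up to logarithms, the final Solve costs $O(L^2/\delta^2)$ times an ordinary one. The final sketch uses $\lceil s'/k\rceil=O(L^2/\delta^2)$ rounds. Summing gives (5), and summing the sample costs in Lemma 4 gives (6). ∎

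### E.2 Proof of Theorem 2

*Proof.* Put $\mu=80\varepsilon^2/\Delta\le\delta$ and $p=\lfloor\nu\sqrt\delta/\mu\rfloor\ge1$. Start at $\theta^0=0$, and give every worker

$$f(\theta)=\frac\mu2\|\theta-u\|^2,\qquad u\sim N\Big(0,\frac{16\varepsilon^2}{\mu^2p}I\Big).$$

The Hessian conditions in A.1 and A.3 hold. Since $\mathbb Ef(0)=\Delta/10$, the gap condition holds with probability at least $0.9$. A correct protocol must therefore succeed with probability at least $0.6$ on this random instance.

Suppose it all-reduces at most $p/2$ numbers. Each is an adaptively chosen affine functional of $u$. Given the common randomness and the transcript, $u$ is still Gaussian with its original variance on an affine subspace of some dimension $m\ge p/2$.

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. So for any output, the conditional probability that $\|\nabla f\|\le\varepsilon$ is at most

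$$\Pr(\chi_m^2\le p/16)\le\Pr(\chi^2_m\le m/8)\le(e^{7/8}/8)^{m/2}<0.55.$$

This is a contradiction. The traffic therefore exceeds

$$\frac p2\ge\frac{\nu\sqrt\delta\,\Delta}{320\,\varepsilon^2}=\frac{\nu\Delta\rho^{1/4}}{320\,\varepsilon^{7/4}}.\qquad∎$$
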